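# The Approximation Threshold of Influenced Leader Selection under the Unique Games Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to select $k$ influenced, or partially stubborn, leaders so as to shift the average opinion of a French–DeGroot network toward a target. Yi, Castiglia and Patterson gave a greedy algorithm whose guarantee is at most $1-1/e$, and left the hardness of the problem open. We introduce the *saturation* $\vartheta\in(0,1)$ of an instance, an explicit function of the candidates' stubbornness, degrees and return probabilities. On every strongly connected directed network, our randomized algorithm maximizes the average opinion within a factor $\rho(\vartheta)-\epsilon$, where $\rho(\vartheta)=(1-e^{-\vartheta})/\vartheta$. The ratio $\rho(\vartheta)$ always exceeds $1-1/e$ and tends to $1$ as $\vartheta\to0$. The algorithm solves only $(\epsilon^{-1}\log n)^{O(1)}$ linear systems, whatever the budget $k$. An extension that runs in time $n^{O(1/\epsilon)}$ handles arbitrary targets. Assuming the Unique Games Conjecture, improving on $\rho(\vartheta)$ is NP-hard for every $\vartheta$ and every positive target, even in weighted undirected networks.

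## I. Introduction

A party that wants to move public opinion can rarely dictate what people think. More often it builds relationships with a few individuals, who then weigh its message against the opinions of their neighbors. The party has to decide which relationships to build.

Yi, Castiglia and Patterson [1] posed this question in the French–DeGroot model as the *influenced leader selection* problem. The leaders of party 0 are given. Party 1 chooses at most $k$ leaders so that the steady-state average opinion is close to a target $\alpha$. Their algorithm takes cubic time. Its guarantee is at most $1-1/e$, and it weakens when very few leaders suffice to pass the target. They asked for a better ratio, a better running time, and a hardness result.

We address all three questions. The ratio is governed by the *saturation* $\vartheta$, which measures how much a repeated approach to the same individual overlaps with the first approach. When influence does not echo back to a leader, her saturation is just the fraction of attention that she gives to the party. Let

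$$\rho(\vartheta)=\frac{1-e^{-\vartheta}}{\vartheta}.$$

For strongly connected networks we prove the following.

- A randomized algorithm maximizes the average opinion within a factor $\rho(\vartheta)-\epsilon$. It solves $(\epsilon^{-1}\log n)^{O(1)}$ linear systems, independently of $k$ (Theorem V.1).
- For any target $\alpha$, the distance to the target can be brought within $(1-\rho(\vartheta)+\epsilon)\alpha$ of the optimum in randomized time $n^{O(1/\epsilon)}$ (Theorem V.2).
- Solving the problem exactly is NP-hard (Proposition IV.4). Under the Unique Games Conjecture, so is improving on $\rho(\vartheta)$, for every $\vartheta\in(0,1)$ (Theorem IV.5).

For example, suppose that each candidate gives the party a tenth of her attention, and that a random walk returns to her with probability at most $1/5$. Then the ratio is above $0.93$.

The lower bound is the main difficulty. A reduction from a covering problem would need each random walk to remember which element it represents, but a walk forgets its past at every candidate that it visits. We hide many cyclic counters in the network instead. A party that knows which counter to read can meet almost every walk about once. For other leader sets, we find a time scale on which the walk is nearly reversible around the leaders. This limits their effect to that of a Poisson process.

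***Related work.*** Greedy guarantees of $1-1/e$ for opinion maximization appear in [1]–[4]. NP-hardness is known for absolute leaders, whose opinions are fixed [1], [2]. Mai and Abed [3] also study a convex relaxation that scales the stubbornness. Zhou and Zhang [5] obtain $1-1/e-\epsilon$ for adding links to leaders in undirected networks, in time $\tilde O(mk/\epsilon^2)$. The closest inapproximability result that we know is the APX-hardness of linear threshold influence maximization on acyclic graphs, due to Liu and Tao [6].

The function $\rho$ is familiar from other settings. Greedy achieves $\rho(c)$ for submodular functions of total curvature $c$ [7], but here $c$ can be near $1$ while $\vartheta$ is near $0$. Barman, Fawzi and Fermé [8] show that $\rho(p)$ is the optimal ratio for coverage in which each set covers each of its elements independently with probability $p$. In a network these events are dependent, and arbitrary set systems are not available for a reduction.

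Our algorithm uses the Poisson relaxation of Dughmi, Roughgarden and Yan [9], pipage rounding [10], adaptive sequencing [11], and the commute time sketch of Cohen et al. [12]. Our reduction uses the influence decoding of [13]. Cyclically shifted labels were used earlier for feedback vertex set [14], [15].

***Paper outline.*** Section II collects notation and standard tools, and Section III states the problem. Section IV introduces saturation, analyzes the relaxation, and states the hardness results. Section V gives the algorithms, and Section VI concludes. The longer proofs are in the Appendix.

## II. Preliminaries

*Graphs and random walks.* Let $\mathcal G=(\mathcal V,\mathcal E,w)$ be a strongly connected directed graph with $n$ nodes, $m$ edges and positive weights. An edge $(u,v)$ means that $u$ listens to $v$. Let $d_u$ be the weighted out-degree of $u$, and let $\boldsymbol L$ be the out-degree Laplacian. The random walk moves from $u$ to $v$ with probability $w(u,v)/d_u$.

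*Functions on product spaces.* We give $\mathbb Z_q^R$ the uniform measure. The degree of a character is the number of coordinates on which it depends. The influence $\mathrm{Inf}_i(F)$ is the expected variance of $F$ in coordinate $i$ when the other coordinates are fixed. It is convex in $F$. If $F$ has degree at most $D$, then [16, Ch. 8 and 10]

$$\sum_i\mathrm{Inf}_i(F)\le D\|F\|_2^2,\qquad \|F\|_4\le C_{q,D}\|F\|_2. \tag{1}$$

For martingale differences $X_i$, the Burkholder–Rosenthal inequality [17] gives, with an absolute constant $C$,

$$\mathbb E\Big(\sum_iX_i\Big)^4\le C\,\mathbb E\Big(\sum_i\mathbb E[X_i^2\mid\mathcal F_{i-1}]\Big)^2+C\sum_i\mathbb EX_i^4. \tag{2}$$

*Unique games.* A unique game is a biregular bipartite graph on $U\cup V$ with a permutation $\pi_e$ of $[R]$ on each edge. A labeling of the vertices by $[R]$ satisfies $e=(u,v)$ if $\pi_e$ maps the label of $u$ to that of $v$. The value of the game is the largest fraction of edges that one labeling satisfies.

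The Unique Games Conjecture (UGC) [18], in its standard biregular form, says that for every $\epsilon>0$ there is an $R$ for which distinguishing value at least $1-\epsilon$ from value at most $\epsilon$ is NP-hard. OpenAI announced a proof in 2026 (see [19]). We keep the conjecture as a hypothesis.

## III. Problem Formulation

### A. System Dynamics

Parties 0 and 1 have disjoint leader sets $S_0\ne\emptyset$ and $S_1$. A leader $v\in S_b$ has stubbornness $\kappa_v\in(0,\infty)$, and her opinion obeys

$$\dot x_v=-\sum_uw(v,u)(x_v-x_u)+\kappa_v(b-x_v).$$

Followers obey the same equation without the last term. We write $\hat x$ for the steady state and $\mu(S_1)=\frac1n\sum_v\hat x_v$ for the average opinion.

Define the *trust* of $v$ as $\eta_v=\kappa_v/(\kappa_v+d_v)$. Suppose that each visit to a leader $v$, including a visit at time zero, stops the random walk with probability $\eta_v$. Then $\hat x_u$ is the probability that the walk from $u$ is stopped by party 1, since both quantities solve the same nonsingular system.

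### B. Leader Selection Problem

**Problem 1 (Influenced Leader Selection [1]).** Given $\mathcal G$, $S_0$, a candidate set $Q\subseteq\mathcal V\setminus S_0$, stubbornness values on $S_0\cup Q$, a target $\alpha\in[0,1]$ and a budget $1\le k\le|Q|$, find $S\subseteq Q$ with $|S|\le k$ that minimizes

$$f(S,\alpha)=|\mu(S)-\alpha|.$$

Let $S^*$ be an optimal set. We call a feasible set $S$ a *$c$-approximation* if

$$f(S,\alpha)\le f(S^*,\alpha)+(1-c)\min\{\alpha,\mu(S^*)\}.$$

For $\alpha=1$ this is the usual condition $\mu(S)\ge c\,\mu(S^*)$.

## IV. Analysis

### A. A Single Influenced Leader

For $v\in Q$, let $r_v$ be the probability that a walk leaving $v$ returns to $v$ before it is stopped, when $S_1=\emptyset$.

**Definition IV.1.** The *saturation* of a candidate $v$ is

$$\vartheta_v=\eta_v\,\frac{1+r_v(1-\eta_v)}{1-r_v(1-\eta_v)^2}. \tag{3}$$

The saturation of the instance is $\vartheta=\max_{v\in Q}\vartheta_v$.

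We have $1-\vartheta_v=(1-\eta_v)(1-r_v)/(1-r_v(1-\eta_v)^2)>0$. Hence $\rho(\vartheta)>1-1/e$ on every instance.

Start the walk at a uniformly random node and run it with $S_1=\emptyset$. Let $N_v$ count its visits to $v$, and put $\sigma_v=1-(1-\eta_v)^{N_v}$. For $\nu\in\mathbb Z_{\ge0}^Q$, let $\mu(\nu)$ be the average opinion when each $v\in Q$ has trust $1-(1-\eta_v)^{\nu_v}$ in party 1. Conditioning on the walk gives

$$\mu(\nu)=1-\mathbb E\prod_{v\in Q}(1-\sigma_v)^{\nu_v}. \tag{4}$$

Indicator vectors recover $\mu(S)$, which is therefore monotone and submodular. Multiplicities above one are not feasible, and we use them only to define a relaxation.

**Lemma IV.2.** Fix $v\in Q$ and all coordinates of $\nu$ except $\nu_v$, and write $\mu_j$ for $\mu(\nu)$ at $\nu_v=j$. If $j$ is Poisson with mean $1$, then

$$\mathbb E\mu_j-\mu_0\ge\rho(\vartheta_v)(\mu_1-\mu_0).$$

*Proof.* In the system with $\nu_v=0$, let $a$ be the probability that the walk reaches $v$, let $b$ be the opinion of $v$, and let $r\le r_v$ be the return probability to $v$. Stopping a walk at $v$ raises its expected payoff from $b$ to $1$. Therefore

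$$\mu_j-\mu_0=a(1-b)\,\mathbb E\big[1-(1-\sigma)^j\big],\qquad \sigma=1-(1-\eta_v)^N,$$

where $\Pr(N=i)=(1-r)r^{i-1}$ for $i\ge1$.

Averaging over $j$ turns the expectation into $\mathbb E[1-e^{-\sigma}]=\mathbb E[\sigma\rho(\sigma)]$. The function $\rho(s)=\int_0^1e^{-st}dt$ is convex and decreasing. By Jensen's inequality for the measure weighted by $\sigma$,

$$\mathbb E[\sigma\rho(\sigma)]\ge\mathbb E\sigma\cdot\rho\big(\mathbb E\sigma^2/\mathbb E\sigma\big).$$

With $t=1-\eta_v$, we have $\mathbb E[1-(1-\sigma)^j]=(1-t^j)/(1-rt^j)$. The cases $j=1,2$ give

$$\frac{\mathbb E\sigma^2}{\mathbb E\sigma}=\frac{(1-t)(1+rt)}{1-rt^2}.$$

This is increasing in $r$, so it is at most $\vartheta_v$. ∎

The proof explains the name: when $v$ acts alone, $\mu_2-\mu_1=(1-\vartheta_v)\mu_1$. Her own opinion when $S_1=\{v\}$ is $\theta_v=\eta_v/(1-r_v(1-\eta_v))$, and (3) gives $\theta_v\le\vartheta_v\le2\theta_v$.

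### B. A Concave Relaxation

For $B\subseteq Q$ and $y\in[0,1]^{Q\setminus B}$, let $\nu$ have independent Poisson coordinates with means $y_v$. Define

$$\Psi_B(y)=\mathbb E\,\mu(\mathbf 1_B+\nu)=1-\mathbb E\Big[\prod_{v\in B}(1-\sigma_v)\exp\Big(-\sum_{v\notin B}y_v\sigma_v\Big)\Big].$$

This function is increasing and concave.

**Theorem IV.3.** Let $B\subseteq Q$.

1. Every $O\subseteq Q\setminus B$ satisfies $\Psi_B(\mathbf 1_O)\ge\mu(B)+\rho(\vartheta)\big(\mu(B\cup O)-\mu(B)\big)$.
2. If $\sum_vy_v$ is an integer, we can sample a set $Y\subseteq Q\setminus B$ of that size in linear time, with $\mathbb E\mu(B\cup Y)\ge\Psi_B(y)$.

*Proof.* For the first claim, replace the Poisson coordinates in $O$, one at a time, by independent Bernoulli variables of mean $\rho(\vartheta)$. By Lemma IV.2, no replacement increases the expectation. We end with $B$ together with a random subset of $O$. List $O$ in a fixed order. By submodularity, each element contributes in expectation at least $\rho(\vartheta)$ times its marginal gain in that order.

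For the second claim, consider

$$1-\mathbb E\Big[\prod_{v\in B}(1-\sigma_v)\prod_{v\notin B}(1-y_v\sigma_v)\Big].$$

This is at least $\Psi_B(y)$, agrees with $\mu$ at integral points, and is convex along every direction $e_u-e_v$. Repeatedly move mass between two fractional coordinates, with mean change zero, until one of them is integral [10]. The expectation never decreases. ∎

### C. Hardness of Choosing $k$ Influenced Leaders

Exact hardness has an elementary proof.

**Proposition IV.4.** Problem 1 is NP-hard.

*Proof.* We reduce from independent set in 3-regular graphs. Given such a graph on $N$ vertices, let $Q$ be its vertex set and give its edges weight $\delta=N^{-2}$. Join every vertex to a new node $o$ by an edge of weight $1-3\delta$. Let $S_0=\{o\}$, $\eta_o=1-\delta^2$ and $\alpha=1$, and let $\kappa_v=1$ on $Q$.

If $S$ spans $e(S)$ edges, expanding the steady-state equations to first order gives

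$$(N+1)\mu(S)=\tfrac12|S|+\tfrac\delta2\big(3|S|-e(S)\big)+O(\delta^2N).$$

For large $N$, an optimal set is therefore an independent set of size $k$ whenever one exists. ∎

Our main lower bound matches the loss in Theorem IV.3.

**Theorem IV.5.** Assume the UGC. Fix $\vartheta\in(0,1)$, a rational target $\alpha\in(0,1]$, and $\epsilon>0$. It is NP-hard to find a $(\rho(\vartheta)+\epsilon)$-approximation for Problem 1 on instances of saturation at most $\vartheta$. This holds with $|S_0|=1$ and $Q=\mathcal V\setminus S_0$, for each of the following classes:

1. weighted undirected networks;
2. weighted directed networks in which every stubbornness equals $1$.

The proof is in Appendices A and B.

## V. Algorithm

### A. Algorithm Intuition

By Theorem IV.3, it suffices to maximize $\Psi_B$ and round. A stochastic gradient of $\Psi_B$ is the vector of all marginal gains in one sampled system, and a few linear solves estimate all of its entries together.

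Mirror ascent converges in few iterations if no marginal gain is much larger than the optimum divided by $k$. We first spend a small part of the budget to secure this condition.

To aim at an intermediate target, we guess the few leaders with large effects. We then add the remaining leaders one at a time, so that the average opinion rises in small steps.

### B. Approximation Algorithm

We allow a set $B_0$ of leaders to be committed in advance, outside the budget. Let

$$\Delta(S)=\mu(B_0\cup S)-\mu(B_0),\qquad \mathrm{OPT}=\max_{|S|\le k}\Delta(S).$$

The following routine uses a guess $G\in[\mathrm{OPT},2\,\mathrm{OPT}]$ and sets $\beta=G/(\epsilon^2k)$.

**Algorithm 1: RelaxAndRound**

1. Find a set $B$ such that every marginal gain at $B_0\cup B$ is at most $4\beta$, by the sampling procedure of Appendix C. If $|B|>\epsilon k$, return $\emptyset$.
2. Run $\lceil\epsilon^{-6}\log n\rceil$ iterations of stochastic entropic mirror ascent for $\Psi_{B_0\cup B}$ over the vectors $y$ with entries in $[0,1]$ and $\sum_vy_v=k-|B|$.
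3. Round the average iterate to a set $Y$ by Theorem IV.3, and return $B\cup Y$.

**Theorem V.1.** On every instance and for every $\epsilon>0$, a randomized algorithm finds, with probability at least $1-1/n$, a set $S$ with $|S|\le k$ and

$$\Delta(S)\ge(\rho(\vartheta)-\epsilon)\,\mathrm{OPT}.$$

It solves $(\epsilon^{-1}\log n)^{O(1)}$ linear systems, each in a matrix $\boldsymbol L+\mathrm{diag}(\kappa')$ with $\kappa'\ge0$ or its transpose. It performs $m(\epsilon^{-1}\log n)^{O(1)}$ further arithmetic operations.

The algorithm does not need to know $\vartheta$. With $B_0=\emptyset$ it solves the case $\alpha=1$.

**Theorem V.2.** For every $\epsilon\in(0,1/2)$ and every target $\alpha$, a randomized algorithm finds a $(\rho(\vartheta)-\epsilon)$-approximation for Problem 1 with probability at least $1-1/n$. It uses $n^{O(1/\epsilon)}$ arithmetic operations.

The proofs are in Appendices C and D. Together with Theorem IV.5, they identify $\rho(\vartheta)$ as the best ratio achievable in randomized polynomial time, assuming the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

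### C. Complexity Analysis

Theorem V.1 counts exact linear solves. Systems of this form can be solved to high precision in time nearly linear in $m$, with polylogarithmic dependence on the condition number and the accuracy [20]. We do not track numerical error here.

The number of solves rests on the next lemma, which adapts the sketch of [12].

**Lemma V.3.** Given $\nu$ and $\delta\in(0,1)$, all gains $\mu(\nu+e_v)-\mu(\nu)$ can be estimated within factors $1\pm\delta$, with high probability. This takes $O(\delta^{-2}\log n)$ solves and $O(m\delta^{-2}\log n)$ further operations.

*Proof.* Multiplicity $\nu_v$ corresponds to stubbornness $\kappa'_v=d_v((1+\kappa_v/d_v)^{\nu_v}-1)$. Put $\kappa'_v=\kappa_v$ on $S_0$ and $\kappa'_v=0$ outside $S_0\cup Q$. Let $\boldsymbol M=\boldsymbol L+\mathrm{diag}(\kappa')$ and $p=\boldsymbol M^{-\top}\mathbf 1>0$.

By the Sherman–Morrison formula, increasing $\kappa'_v$ by $t$ increases the average opinion by

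$$\frac{p_v}{n}\cdot\frac{t(1-\hat x_v)}{1+t(\boldsymbol M^{-1})_{vv}}.$$

Two solves give $p$ and $\hat x$, so it remains to estimate the diagonal of $\boldsymbol M^{-1}$.

The matrix $\mathrm{diag}(p)\boldsymbol M$ has nonpositive off-diagonal entries and nonnegative row and column sums. Its symmetric part is thus a Laplacian plus a nonnegative diagonal matrix. We can write it as $\boldsymbol Z^\top\boldsymbol Z$, where $\boldsymbol Z$ has $O(m)$ nonzero entries. Evaluating this quadratic form at $\boldsymbol M^{-1}e_v$ gives

$$p_v(\boldsymbol M^{-1})_{vv}=\|\boldsymbol Z\boldsymbol M^{-1}e_v\|^2.$$

A Johnson–Lindenstrauss matrix $\boldsymbol\Pi$ with $O(\delta^{-2}\log n)$ rows preserves these $n$ norms to the required accuracy. Each row of $\boldsymbol\Pi\boldsymbol Z\boldsymbol M^{-1}$ costs one solve. ∎

## VI. Conclusion

Assuming the UGC, influenced leader selection at saturation $\vartheta$ has approximation threshold $(1-e^{-\vartheta})/\vartheta$. For maximization, this threshold can be approached with a number of linear solves that does not depend on the budget.

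Two questions remain. If instances are classified by $\theta=\max_v\theta_v$ rather than by saturation, our results only place the threshold between $\rho(2\theta)$ and $\rho(\theta)$. Also, our hard instances are either directed or have nonuniform stubbornness. Undirected networks with uniform stubbornness may admit a better ratio.

## Appendix

### A. Proof of Theorem IV.5

*The chain.* Fix a unique game and integers $q\ge3$, $M\ge2$ and $\Lambda$. To *transport* $x\in\mathbb Z_q^R$ from $u$ to $v$ along $e=(u,v)$ means to move coordinate $i$ to position $\pi_e(i)$. Transport from $v$ to $u$ uses the inverse permutation.

The sets of *states* and *gates* are

$$\Xi=U\times\mathbb Z_q^R\times\mathbb Z_\Lambda,\qquad \Gamma=V\times\mathbb Z_q^R\times[M]^R\times\mathbb Z_\Lambda.$$

We call the last coordinate the *height*. One *step* from the state $(u,x,h)$ has two parts.

1. Choose a uniform edge $(u,v)$ at $u$ and transport $x$ to $v$, still calling the result $x$. Choose $c\in[M]^R$ uniformly, and enter the gate $(v,x,c,h)$.
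2. Obtain $z$ from $x$ by adding $1$ to each coordinate $i$ with $c_i=1$. Choose a uniform edge $(u',v)$ at $v$ and transport $z$ to $u'$. Draw an integer $\zeta\ge1$ with generating function $\mathbb Et^\zeta=1-\sqrt{1-t}$. Move to the state $(u',z,h+\zeta)$.

A step from a uniform state visits a uniform gate and ends at a uniform state. Expectations over $\Xi$ and $\Gamma$ refer to the uniform measures.

Let $P$ be the transition operator of a step. For $\varphi:\Gamma\to[0,1]$, let $P_\varphi$ be the operator of a step that is stopped at gate $\gamma$ with probability $\varphi(\gamma)$.

A *stage* is a sequence of steps that ends, before each step, with probability $p=1/(M+1)$. Its expected length is $M$. We measure the effect of a stage with the concave potential

$$\Phi(a)=\begin{cases}\log a,&1/e\le a\le1,\\ ea-2,&0\le a\le 1/e.\end{cases}$$

**Lemma A.1.** For every $q\ge3$ and $\delta\in(0,1)$ there are $M$ and $\epsilon_0>0$ such that the following holds for all $\Lambda$ and all games of value at most $\epsilon_0$. Let $\varphi:\Gamma\to[0,1]$ satisfy $M\,\mathbb E\varphi\le1$. Let $g':\Xi\to[0,1]$ satisfy $g'\le Pg'+p$, and define $g$ by

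$$g=pg'+(1-p)P_\varphi g. \tag{5}$$

Then $0\le g\le1$, $g\le Pg+p$, and

$$\mathbb E\Phi(g)\ge\mathbb E\Phi(g')-M\,\mathbb E\varphi-13\delta.$$

We prove the lemma in Appendix B.

*Parameters.* Choose a rational $\eta\in(0,\vartheta)$ with $\rho(\eta)\le\rho(\vartheta)+\epsilon/2$, and a small constant $\delta_0>0$. Take $q$ with $\sqrt{2/q}\le\delta_0$, and apply Lemma A.1 with $\delta=\delta_0/(13q)$. Use the UGC with error $\min\{\epsilon_0,\delta_0/(2qM)\}$.

Run $q$ consecutive stages from a uniform state. Each stage has its own copy of the states and gates. Let $k=|\Gamma|/M$. A set $S$ of at most $k$ gate copies stops the walk with probability $\eta$ at each visit.

Represent heights by $0,\dots,\Lambda-1$, and discard the walk if its height wraps around. Let $a(S)$ be the probability that $S$ stops the walk before it finishes or is discarded.

The sum of the jumps $\zeta$ over all stages is finite almost surely, and its law depends only on $q$ and $M$. The initial height is uniform. We can therefore choose a constant $\Lambda$ for which the probability of wrapping is at most $\delta_0$.

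*Completeness.* Suppose that a labeling violates at most a $\delta_0/(2qM)$ fraction of the edges. In every stage select the gates $(v,x,c,h)$ with $x_i=0$ and $c_i=1$, where $i$ is the label of $v$. This selects $q|\Gamma|/(qM)=k$ gates.

Consider the walk without stopping or discarding. It takes $qM$ steps in expectation, and each step uses two uniformly distributed edges. So it uses a violated edge with probability at most $\delta_0$.

Follow, through all transports, the coordinate named by the label of the initial vertex. Its initial value is uniform. The number $I$ of its increments is independent of that value and has mean $q$ and variance $2q$. Hence it is at some time incremented from $0$ with probability

$$\mathbb E\min\{1,I/q\}\ge1-\sqrt{2/q}.$$

If no violated edge is used, this increment occurs at a selected gate. Therefore

$$a(S)\ge\eta(1-3\delta_0). \tag{6}$$

*Soundness.* Suppose that the game has value at most $\epsilon_0$, and let $S$ be any set of at most $k$ gates. Let $\varphi_j$ be $\eta$ times the indicator of $S$ in stage $j$. Then $\sum_jM\,\mathbb E\varphi_j\le\eta$.

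Let $g_j$ be the probability of surviving to the end from a given state of stage $j$, ignoring the discarding rule, and let $g_{q+1}=1$. Applying Lemma A.1 for $j=q,\dots,1$, and then Jensen's inequality, gives

$$\Phi(\mathbb Eg_1)\ge-\eta-\delta_0.$$

Now $\Phi(e^{-\eta})=-\eta$ and $\Phi'\ge1$. Discarding can only lower the stopping probability, so

$$a(S)\le1-e^{-\eta}+\delta_0. \tag{7}$$

*The network.* Add a terminal node $o$, to which finished and discarded walks move. Add many *voters*. A voter moves to a uniform state of the first stage with probability $b=\alpha/2$, and to $o$ otherwise.

Give voters level $0$. In stage $j$, give states of height $h$ level $j+2h$ and gates of height $h$ level $j+2h+1$. Give $o$ level $q+2\Lambda$. Every move increases the level.

Let $\phi(u,v)$ be the probability that the unstopped walk from a uniform voter moves from $u$ to $v$, and let $\phi(u)>0$ be the probability that it visits $u$. For a large constant $W$, create an undirected edge of weight

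$$W^{\mathrm{level}(u)}\phi(u,v)$$

whenever $\phi(u,v)>0$. The resulting graph is connected.

At a node $v\ne o$, the edges to higher levels have total weight $W^{\mathrm{level}(v)}\phi(v)$. The edges to lower levels have at most $1/W$ times that weight. So the walk on this graph moves down with probability at most $1/W$, and otherwise moves as in the acyclic chain.

Set $S_0=\{o\}$ and make all other nodes candidates. Choose the stubbornness values so that the trust is $\eta$ at gates, $1-1/W$ at $o$, and $1/W$ elsewhere.

For any leader set $S$, the walk from a voter can be coupled to the acyclic chain, stopped only by the gates in $S$, with failure probability $O((q+\Lambda)/W)$. Every return probability $r_v$ is also $O((q+\Lambda)/W)$. Write $a(S)$ for the value of the gates in $S$. For large $W$ and sufficiently many voters, the saturation is at most $\vartheta$ and

$$|\mu(S)-b\,a(S)|\le b\delta_0\qquad\text{for every feasible }S.$$

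The construction has polynomial size. All feasible sets have $\mu(S)\le\alpha$, so a $c$-approximation satisfies $\mu(S)\ge c\max\mu$. By (6) and (7), the maximum is at least $b(\eta-4\delta_0)$ in the first case and at most $b(\eta\rho(\eta)+2\delta_0)$ in the second. For small $\delta_0$, a $(\rho(\vartheta)+\epsilon)$-approximation distinguishes the two cases.

Finally, divide the outgoing weights and the stubbornness of each node $v$ by $\kappa_v$. This preserves the walk and all trusts, and gives the directed instances with unit stubbornness. ∎

### B. Proof of Lemma A.1

We first show that a function with small influences rarely jumps.

**Lemma A.2.** Let $F:\mathbb Z_q^R\to\mathbb R$ have degree at most $D$ and $\|F\|_2\le1$. Let $x$ be uniform, and let $z=x+I$, where the $I_i$ are independent Bernoulli variables of mean $1/M$. Then

$$\mathbb E(F(z)-F(x))^4\le C_{q,D}\Big(M^{-2}+M^{-1}\max_i\mathrm{Inf}_i(F)\Big).$$

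*Proof.* Constants in this proof depend only on $q$ and $D$. The function $\mathbb E[F(z)\mid x]-F(x)$ has degree at most $D$ and $L^2$ norm at most $2D/M$. By (1), its fourth moment is $O(M^{-4})$.

Reveal the $I_i$ in order. The martingale differences of $F(z)$ given $x$ are $(I_i-1/M)F_i$, where $F_i$ is a conditional expectation of the difference $F(\cdot+e_i)-F(\cdot)$ at a uniform point. By (1), $\|F_i\|_4^2=O(\mathrm{Inf}_i(F))$. Then (2) bounds the fourth moment of their sum by a constant times

$$M^{-2}\Big(\sum_i\|F_i\|_4^2\Big)^2+M^{-1}\sum_i\|F_i\|_4^4.$$

The influences sum to at most $D$, which proves the claim. ∎

We now prove Lemma A.1. The bounds $0\le g\le1$ and $g\le Pg+p$ follow directly from (5). Below, $C$ denotes constants that depend only on $q$.

*Step 1: The spectrum of a step.* For a function $F$ on $\Xi$, let $\bar F(v,x,h)$ be the average of $F(u,x',h)$ over the edges $(u,v)$ at $v$, where $x'$ is $x$ transported to $u$. Then $P=AKH$, with the following factors:

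- $A$ is the map $F\mapsto\bar F$ followed by its adjoint. It is a positive semidefinite contraction.
- $K$ is the convolution that increments each coordinate of $x$ with probability $1/M$.
- $H$ is the convolution that adds $\zeta$ to the height.

These operators are normal. They commute with each other and with the projections onto each degree in $x$. Hence they have a common orthonormal eigenbasis whose elements have definite degrees. Write the eigenvalues of $P$ as $\lambda=\lambda_A\lambda_K\lambda_H$, and put $a=|1-\lambda|$.

The region $\Sigma=\{\lambda:|1-\lambda|\le q^2(1-|\lambda|)\}$ contains $[0,1]$. It is closed under multiplication, because $|1-\lambda\lambda'|\le|1-\lambda|+|\lambda||1-\lambda'|$.

Each nontrivial coordinate contributes to $\lambda_K$ a factor $1-(1-t)/M$, where $t\ne1$ is a $q$th root of unity. This factor is within $2/M$ of $1$ and has modulus at most $1-4/(q^2M)$. So $\lambda_K\in\Sigma$.

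Also $\lambda_H=1-y$, where $y=\sqrt{1-t}$ and $|t|=1$. If $y\neq0$ has argument $\psi$, then $|\psi|\le\pi/4$ and $|y|^2=2\cos2\psi\le2\cos^2\psi$. It follows that

$$1-|\lambda_H|^2=|y|(2\cos\psi-|y|)\ge0.4|y|,$$

so $\lambda_H\in\Sigma$. Since $|\lambda|\le\min\{|\lambda_K|,|\lambda_H|\}$, we obtain

$$a\le q^2\,\mathrm{Re}(1-\lambda),\qquad |1-\lambda_K|\le q^2a,\qquad |1-\lambda_H|\le q^2a. \tag{8}$$

*Step 2: Choosing a time scale.* Let $\xi_0,\gamma_1,\xi_1,\gamma_2,\dots$ be the stationary sequence of states and gates, without stopping. For real $F$, define

$$\mathcal D(F)=\mathbb E(F(\xi_1)-F(\xi_0))^2=2\langle F,(I-P)F\rangle.$$

From $g\le Pg+p$ we get $\mathcal D(g)\le2/M$.

Put $L(t)=\max\{\log t,-1\}$ and $\ell=L(g)$. Since $L$ is $e$-Lipschitz, $\mathcal D(\ell)\le2e^2/M$. Let $\omega$ give each eigenfunction a mass equal to the squared modulus of its coefficient in $\ell$. By (8), $\int a\,d\omega\le C/M$.

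Define $\Theta_s=\int\min\{s^2a^2,1\}\,d\omega$. Summing over all powers of two,

$$\sum_s\frac{\Theta_s}{s}=\int a\sum_s\min\Big\{sa,\frac1{sa}\Big\}\,d\omega\le\frac CM.$$

Let $J$ be a large integer, and let $M\ge2^{2J+1}$ be a power of two. Among the numbers $M2^{-j}$ with $J<j\le2J$, there is an $s$ with

$$\Theta_s\le\frac{Cs}{JM}. \tag{9}$$

Fix this $s$, and put $D=q^22^{2J}$. An eigenfunction of degree above $D$ has $|\lambda|\le e^{-4/s}$, and hence $a\ge1/s$.

*Step 3: Past and future agree at the gates.* Let $T=\frac1s\sum_{i<s}P^i$. Its eigenvalue $\tau$ satisfies

$$|\tau|\le\min\Big\{1,\frac2{sa}\Big\},\qquad |\tau-\bar\tau|\le4\min\Big\{sa,\frac1{sa}\Big\}. \tag{10}$$

For a function $F$ on $\Xi$, write $F^-(\gamma)=\mathbb E[F(\xi_0)\mid\gamma_1=\gamma]$ and $F^+(\gamma)=\mathbb E[F(\xi_1)\mid\gamma_1=\gamma]$. Define

$$d=(T\ell)^+-(T^*\ell)^-,$$

and call a gate *bad* if $|d|>4\delta$ there. We claim that the parameters can be chosen so that

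$$\Pr(\text{one of }\gamma_1,\dots,\gamma_s\text{ is bad})\le\delta s/M. \tag{11}$$

Put $F=T\ell$ and $G=(T-T^*)\ell$. Split $F=F_\le+F_>$ at degree $D$. At the gate $(v,x,c,h)$, with $z$ as in the definition of a step, we have $F^-=\bar F(v,x,h)$ and $F^+=(H\bar F)(v,z,h)$. Thus $d=d_1+d_2+d_3+d_4$, where

$$\begin{aligned}d_1&=G^-, & d_3&=\bar F_>(v,z,h)-\bar F_>(v,x,h),\\ d_2&=(H\bar F-\bar F)(v,z,h), & d_4&=\bar F_\le(v,z,h)-\bar F_\le(v,x,h).\end{aligned}$$

For $d_1$, write $G(\xi_t)$ as the sum of $G(\xi_0)$, a martingale, and the drift $\sum_{i<t}(PG-G)(\xi_i)$. The martingale increments have second moment at most $\mathcal D(G)$. The states $\xi_0$ and $\xi_1$ are independent given $\gamma_1$, so also $\mathbb E(G^-(\gamma_1)-G(\xi_0))^2\le\mathcal D(G)$. Doob's inequality and (10) now give

$$\begin{aligned}\mathbb E\max_{t\le s}d_1(\gamma_t)^2&\le C\big(\|G\|^2+s\mathcal D(G)+s^2\|(P-I)G\|^2\big)\\&\le C\int(1+sa+s^2a^2)\,|\tau-\bar\tau|^2\,d\omega\le C\Theta_s.\end{aligned}$$

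Averaging over edges is a contraction that commutes with $H$ and $K$. So (8) and (10) give

$$\mathbb Ed_2^2\le C\int a^2|\tau|^2\,d\omega\le\frac{C\Theta_s}{s^2},\qquad \mathbb Ed_3^2\le C\int_{a\ge1/s}a|\tau|^2\,d\omega\le\frac{C\Theta_s}s.$$

Since $|F|\le1$, Lemma A.2 gives

$$\mathbb Ed_4^4\le C_{q,D}(M^{-2}+\iota/M),\qquad \iota=\mathbb E_{v,h}\max_i\mathrm{Inf}_i\big(\bar F_\le(v,\cdot,h)\big).$$

The value of the game controls $\iota$, by the decoding of [13]. Suppose that $\iota>2t$. For some $h$, at least a $t$ fraction of the vertices $v$ have a coordinate of influence at least $t$ in $\bar F_\le(v,\cdot,h)$. Use that coordinate as the label of $v$. By convexity, on at least a $t/2$ fraction of the edges $(u,v)$ at $v$, the corresponding coordinate has influence at least $t/2$ in $F_\le(u,\cdot,h)$. Each $u$ has at most $2D/t$ such coordinates. Labeling $u$ by a random one shows that the value is at least $t^3/(4D)$. Hence $\iota$ is as small as we wish once $\epsilon_0$ is small.

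Markov's inequality, a union bound for $d_2,d_3,d_4$, and (9) bound the probability in (11) by

$$\frac sM\Big(\frac C{J\delta^2}+\frac{C_{q,D}(M^{-1}+\iota)}{\delta^4}\Big).$$

First choose $J$ large, with $2^{-J}\le\delta$. Then choose $M$ large and $\epsilon_0$ small. This proves (11), and it ensures that $s/M\le\delta$.

*Step 4: The potential.* For $x,y\in[0,1]$ and $N\ge0$,

$$\Phi'(x)\big((1-N)_+\,y-x\big)\ge\Phi(y)-\Phi(x)-N\big(1+L(y)-L(x)\big). \tag{12}$$

At $N=0$ this is concavity. At $N=1$ it follows from $\Phi(y)\le L(y)$ and $\Phi(x)-x\Phi'(x)=L(x)-1$. Both sides are affine on $[0,1]$. For $N\ge1$ the left side is constant and the right side is nonincreasing, because $L$ takes values in $[-1,0]$.

Let $\varphi_0$ equal $\varphi$ on good gates and $0$ on bad gates, and put $N=\sum_{t=1}^s\varphi_0(\gamma_t)$. Conditioning on each gate in turn gives

$$\mathbb E\big[N(\ell(\xi_s)-\ell(\xi_0))\big]=s\,\mathbb E[\varphi_0d]\le4\delta s\,\mathbb E\varphi.$$

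If no bad gate is visited, then $\prod_t(1-\varphi(\gamma_t))\ge(1-N)_+$.

Put $\chi=\Phi'(g)$, so that $1\le\chi\le e$. Apply (12) with $x=g(\xi_0)$ and $y=g(\xi_s)$, and take expectations. The terms $\Phi(y)$ and $\Phi(x)$ cancel by stationarity, and a visit to a bad gate costs at most $e$. By (11),

$$\langle\chi,P_\varphi^sg-g\rangle\ge-s(1+4\delta)\,\mathbb E\varphi-e\delta s/M. \tag{13}$$

For $i<s$ we have $P^ig'\ge g'-s/M$. The stationary walk is stopped within $i$ steps with probability at most $s\,\mathbb E\varphi\le s/M$. Together with the concavity of $\Phi$, these facts give

$$\langle\chi,P_\varphi^ig'-g\rangle\ge\mathbb E\Phi(g')-\mathbb E\Phi(g)-2e\delta. \tag{14}$$

Iterating (5) $s$ times yields

$$0=(1-p)^s(P_\varphi^sg-g)+\sum_{i<s}p(1-p)^i(P_\varphi^ig'-g).$$

Take the inner product with $\chi$ and substitute (13) and (14). Since $(1-p)^s/(1-(1-p)^s)\le M/s$, we conclude that

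$$\mathbb E\Phi(g')-\mathbb E\Phi(g)\le M\,\mathbb E\varphi+(4+3e)\delta\le M\,\mathbb E\varphi+13\delta.\qquad∎$$

### C. Proof of Theorem V.1

We prove the bound with error $O(\epsilon)$ for $\epsilon\le1/4$; rescaling $\epsilon$ then gives the theorem. We treat the estimates of Lemma V.3 as always accurate. The actual algorithm can be coupled with this ideal one, with polynomially small failure probability.

The optimum lies between the largest singleton gain and $k$ times that gain. So $O(\log n)$ guesses include a valid $G$.

*Line 1.* Call a node *heavy* if its marginal gain at the current set is at least $\beta$. Estimate gains within a factor $2$, and *flag* a node if its estimate is at least $2\beta$. Flagged nodes are heavy, and unflagged nodes have gain below $4\beta$.

Start with $B=\emptyset$, and let $X$ be the set of flagged candidates. While $X\ne\emptyset$, do the following.

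1. Order $X$ uniformly at random.
2. For $i=1,2,4,\dots$, tentatively add the first $i$ nodes to $B$, or all of $X$ if $i>|X|$. Determine which nodes of $X$ are now flagged.
3. Accept the first $i$ for which at most $|X|/2$ nodes are flagged, and replace $X$ by those nodes.

This uses Lemma V.3 $O(\log^2n)$ times. By submodularity, all marginal gains are below $4\beta$ at the end.

In one round, let $i^*\ge1$ be the first prefix length after which at most half of $X$ is heavy. The round adds at most $2i^*$ nodes, and every accepted prefix has at least one node. We need the accepted prefix to carry a gain proportional to its length, so let $i^\circ=\min\{i^*,\text{number of nodes added}\}$. The estimates used to accept a prefix depend only on that prefix and on independent randomness, so $i^\circ$ is a stopping time. The round adds at most $2i^\circ$ nodes. Each of the first $i^\circ$ nodes is heavy when drawn with conditional probability at least $1/2$. Summing over rounds,

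$$\frac\beta4\,\mathbb E|B|\le\mathbb E\Delta(B)\le\Big(1+\frac{\mathbb E|B|}k\Big)\mathrm{OPT}.$$

The last inequality follows by splitting $B$ into sets of size at most $k$. Thus $\mathbb E|B|\le8\epsilon^2k$, and $|B|\le\epsilon k$ with probability at least $1-8\epsilon$.

*Line 2.* Write $\Psi=\Psi_{B_0\cup B}$ and $k'=k-|B|$, and let $O$ attain OPT. The vector $(k'/k)\mathbf 1_{O\setminus B}$ is dominated by a feasible point. By concavity and Theorem IV.3,

$$\max\Psi\ge\mu(B_0)+(1-\epsilon)\rho(\vartheta)\,\mathrm{OPT}.$$

At the iterate $y_t$, sample $\nu$ with Poisson coordinates of means $y_t$. By (4), the gains

$$\mu(\mathbf 1_{B_0\cup B}+\nu+e_v)-\mu(\mathbf 1_{B_0\cup B}+\nu)$$

lie in $[0,4\beta]$ and have means $\partial_v\Psi(y_t)$. Estimate them within factors $1\pm\epsilon^3$, obtaining a vector $g_t$.

On the feasible region, negative entropy is $1/k'$-strongly convex in $\ell_1$ and has range at most $k'\log n$. The standard regret bound for mirror ascent [21] therefore gives, after $N$ iterations and for every feasible $y$,

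$$\frac1N\sum_t\langle g_t,y-y_t\rangle=O\Big(\beta k\sqrt{\log n/N}\Big).$$

Each update multiplies the coordinates, then rescales them and caps them at $1$. It takes $O(n\log n)$ operations.

By concavity, the average iterate has expected value at least

$$\max\Psi-O\Big(\beta k\big(\sqrt{\log n/N}+\epsilon^3\big)\Big)=\max\Psi-O(\epsilon)\,\mathrm{OPT}.$$

*Line 3.* By Theorem IV.3, the returned set has expected gain at least $(\rho(\vartheta)-O(\epsilon))\mathrm{OPT}$. Its gain never exceeds OPT. So with probability $\Omega(\epsilon)$ it is at least this expectation minus $\epsilon\,\mathrm{OPT}$.

Repeat the routine $O(\epsilon^{-1}\log n)$ times for each guess $G$. Evaluate each output with one solve, and return the best. Lemma V.3 gives the stated cost. ∎

### D. Proof of Theorem V.2

Let $b=\lceil2/\epsilon\rceil$, and list all feasible sets of size at most $b$. For each listed set $B$ of size exactly $b$, let

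$$Q_B=\{v\in Q\setminus B:\ \mu(B\cup\{v\})-\mu(B)\le\mu(B)/b\}.$$

Apply Theorem V.1 with committed set $B$, candidate set $Q_B$ and budget $\min\{k-b,|Q_B|\}$. Add the returned nodes to $B$ one at a time, and list every intermediate set. Finally, output the listed set whose average opinion is closest to $\alpha$.

If $|S^*|\le b$, the output is optimal. Otherwise put $\tau=\min\{\alpha,\mu(S^*)\}$ and $\rho=\rho(\vartheta)$. The empty set is feasible, so $\mu(S^*)\le2\alpha$, and hence $\mu(S^*)\le2\tau$.

Order $S^*$ greedily by marginal gain, and consider the set $B$ of its first $b$ nodes. By submodularity, $S^*\setminus B\subseteq Q_B$. With probability at least $1-1/n$, the run for $B$ therefore ends at an average opinion of at least $(\rho-\epsilon)\mu(S^*)$. Each added node raises the average by at most $\mu(B)/b\le\epsilon\tau$.

Let $S$ be the first set in this run with $\mu(S)\ge(\rho-\epsilon)\tau$. Either $S=B$ or $\mu(S)\le\rho\tau$. In both cases $\mu(S)\le\mu(S^*)$.

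If $\mu(S)\ge\alpha$, then $f(S,\alpha)\le f(S^*,\alpha)$. Otherwise,

$$f(S,\alpha)\le(\alpha-\tau)+(1-\rho+\epsilon)\tau\le f(S^*,\alpha)+(1-\rho+\epsilon)\tau.\qquad∎$$
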